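# How Well Can Many Classes Be Divided? Sharp Worst-Case Exponents for Multidecision Trees under a Pairwise Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $m$ of classes is large, a multiclass Support Vector Machine (SVM) is often replaced by a tree that divides the classes into groups and has a linear machine at each node. How to choose this division is an open question raised by Martín-Barragán, Prieto and Liu. We answer its worst-case form as $m\to\infty$, for classes in the unit ball of any dimension that are pairwise linearly separable with a fixed margin $0<\gamma<1/\sqrt2$.

We show that, with $m^{\chi}\ln^2m$ affine evaluations per prediction and $0\le\chi<1$, the best division has worst-case accuracy $m^{-(1-\chi)\kappa+o(1)}$, where $\kappa=(1-\sqrt2\gamma)/(1+\sqrt2\gamma)$. A projection method attains this exponent, and no tree of linear machines of the same size and cost improves it. We also find the exact exponent for every polynomial tree size when classes may be repeated or omitted. In particular, size $m^{1/(2\gamma^2)}$ is the threshold for a single accurate tree of logarithmic cost. Finally, a random forest with $m^{\kappa+o(1)}$ evaluations reproduces, with high probability, the prediction of a one-against-one SVM at any given object that this SVM classifies with margin $\gamma$.

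**Keywords:** Multiclass SVM; Multidecision tree; Geometric margin; Sublinear prediction

## 1 Introduction

Many applications of supervised classification now involve so many classes that the time needed for one prediction is a concern. For two classes, the SVM of Cortes and Vapnik [12] evaluates one hyperplane. For $m$ classes, an all-together machine evaluates $m$ scores, and a one-against-one machine arranged as a directed acyclic graph (DAG) evaluates $m-1$ hyperplanes, see [21].

Trees are the usual way to reduce this cost. In 2014, Martín-Barragán, Prieto and Liu [18] proposed multidecision trees, in which each node uses a multiobjective SVM to choose among a few groups of classes. They suggested forming the groups by projecting the class means on a linear combination of the attributes. They left open how to choose this combination, and how to divide the classes optimally.

Researchers have proposed many criteria for dividing classes, e.g. [7, 25, 26], and also hierarchies in which a class may appear in several branches [17]. Logarithmic-time trees have been analysed under a weak-learning hypothesis, which assumes that good splits can be found [10, 14]. In 2012, Daniely, Sabato and Shalev-Shwartz [13] showed that assigning many classes to the leaves at random gives a large error. Hashing methods for inner product search [22] speed up all-together machines when there is a gap between scores. These results do not say how accurate the *best* tree is when we only know that the classes have a geometric margin.

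In this paper we determine that accuracy in the worst case, up to a factor $m^{o(1)}$. Suppose that the classes lie in the unit ball and are pairwise separable with a fixed margin $\gamma\in(0,1/\sqrt2)$. Put $\alpha=\sqrt2\gamma$ and

$$
\kappa(\sigma)=\begin{cases}
1-\sigma, & 0<\sigma\le\alpha^2,\\[2pt]
\dfrac{(1-\alpha\sqrt\sigma)^2}{1-\alpha^2}, & \alpha^2\le\sigma\le\alpha^{-2},\\[6pt]
0, & \sigma\ge\alpha^{-2}.
\end{cases}\tag{1}
$$

For trees of size $m^\sigma$ that use at most $\ln^2m$ evaluations, the best accuracy that can be guaranteed is $m^{-\kappa(\sigma)+o(1)}$. Corollary 4.2 gives the corresponding formula for every cost exponent below one. A division of the classes has size $m$, and $\kappa(1)=(1-\alpha)/(1+\alpha)$.

This has two consequences. On some data sets, a single division cannot reach accuracy $1/2$ unless its cost is $m$ up to logarithmic factors. On the other hand, a sublinear number of cheap divisions is always enough. So the margin alone permits prediction with far fewer than the $m-1$ evaluations of a DAG when $m$ is large.

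The function (1) is not new. It is a reparametrization of the time–space trade-off for near neighbor search among random points, see [3, 11], and [15] for $\sigma=1$. We borrow Gaussian splits from that literature [2, 3, 9], as well as the use of hypercontractivity for impossibility results [3, 19]. Two further steps are needed.

First, a class is not a point. Its diameter may be much larger than its distance to other classes, and pairwise separable classes need not be separable by any nearest-prototype rule. We prove a projection lemma showing that arbitrary separated convex sets are nevertheless no harder than random points. It plays the role that the clustering step of Andoni and Razenshteyn [4] plays for points.

Second, our impossibility result must cover trees fitted to the data in any way, including trees large enough to store every class many times. The hashing bounds in [3, 5] concern data-independent regions or partitions with a sublinear description. We use a charging argument in which only each individual path needs a short description.

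Section 2 defines the model and gives an elementary division. Section 3 presents the projection method, with a hard-margin version in Section 3.1 and a soft-margin version in Section 3.2. Section 4 shows that its exponents are optimal, and Section 5 concludes.

## 2 Multidecision trees

### 2.1 Separated classes

Let $G=\{1,\dots,m\}$. Class $p\in G$ is represented by a compact convex set $C_p$ in the unit ball of $\mathbb R^l$, for example the convex hull of its training objects.

- The classes are **$\gamma$-separated** if $\operatorname{dist}(C_p,C_q)\ge2\gamma$ for all $p\ne q$. This means that every pairwise SVM has geometric margin at least $\gamma$.
- For $\Delta\ge1$, they are **$(\gamma,\Delta)$-separated** if each $C_p$ is at distance less than $2\gamma$ from at most $\Delta$ of the sets, itself included.

The first condition implies the second for every $\Delta\ge1$. Throughout, $\gamma\in(0,1/\sqrt2)$ is fixed and $\alpha=\sqrt2\gamma$. For $\gamma>1/\sqrt2$, the number of nonempty $\gamma$-separated classes is bounded. No constant below depends on $l$.

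### 2.2 Cost, size and accuracy

A **tree** is a finite rooted tree whose internal nodes are linear machines. A node with $r\ge2$ children holds affine functions $f_1,\dots,f_r$ and sends $x$ to the first child that maximizes $f_i(x)$. Each leaf holds a nonempty **group** of classes. We write $T(x)$ for the group reached by $x$.

The tree is **correct** at $x\in C_p$ if $p\in T(x)$. For pairwise separable classes, $p$ is then found by *elimination*: compare two remaining candidates with their hyperplane, discard the loser, and repeat. This takes $|T(x)|-1$ evaluations. We consider three objectives.

- The **cost** is the maximum, over root-to-leaf paths, of the number of affine functions on the path plus the size of the final group.
- The **size** is the sum of the sizes of all groups.
- The **accuracy**, for a distribution of pairs $(x,p)$ with $x\in C_p$, is the probability that $p\in T(x)$.

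A tree is a **division** if its groups partition $G$. The trees of [18] are divisions whose groups are singletons.

### 2.3 A division based on the one-against-one method

We begin with a bound that is not sharp but has no hidden constants. It uses random hyperplanes as in [9].

**Proposition 2.1.** *For nonempty $\gamma$-separated classes, there is a random binary division with singleton groups and depth at most $\lceil\log_2m\rceil$ such that, for all $p$ and $x\in C_p$,*

$$\Pr\{p\in T(x)\}\ge\Big(\frac12+\frac{\gamma}{2\pi}\Big)^{\lceil\log_2m\rceil}.$$

*Proof.* At each node with two or more classes, pair the classes arbitrarily. For a pair $\{p,q\}$, let $\omega^Tx+b=0$ be its SVM hyperplane, with $\|\omega\|=1$ and $C_p$ on the positive side. It meets the unit ball, so $|b|\le1$. Put $u_p=(\omega,b)$ and $u_q=-u_p$. An unpaired class gets the vector $(0,1)$.

Draw a standard Gaussian vector $g$. Route class $p$ by the sign of $g^Tu_p$, and route $x$ by the sign of $g^T(x,1)$. Every pair is split, which gives the depth bound. For $x\in C_p$, the cosine $c$ of the angle between $u_p$ and $(x,1)$ is at least $\gamma/2$. The two signs agree with probability $1/2+\arcsin(c)/\pi\ge1/2+\gamma/(2\pi)$. Multiplying along the path gives the result. □

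## 3 Projected multidecision trees

To reach the best exponent, we project a few directions away at each node. After this projection, almost every class has a representative vector, and the representatives are nearly orthogonal on average. We call the resulting method **PMT** (Projected Multidecision Tree).

We use three standard facts about Gaussian variables.

- **(G1)** If $(X,Y)$ is standard bivariate normal, then $\Pr\{X\ge t,Y\ge s\}$ is nondecreasing in the correlation [23].
- **(G2)** If $(Y_i,Y_i')$, $i\le r$, are independent standard bivariate normal pairs with correlation $c$, then $|\operatorname{Cov}(\phi(Y),\phi(Y'))|\le|c|\operatorname{Var}\phi(Y)$ for square-integrable $\phi$. This follows from the Hermite expansion [20, Chapter 11].
- **(G3)** If $\Xi$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb E e^{h(\Xi-\mathbb E\Xi)}\le e^{h^2/2}$ for all real $h$ [8, Chapter 5].

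### 3.1 Hard-margin projected multidecision trees

The following lemma contains all the geometry that we need.

**Lemma 3.1.** *Let $0<a<\alpha$ and $\eta>0$. There is $B=B(\gamma,a,\eta)$ with the following property. Take any nonempty $(\gamma,\Delta)$-separated sets $C_p$, $p\in S$, and weights $w_p>0$ with sum $W$. Then there are a set $R\subseteq S$ with $|R|\le B\Delta$ and unit vectors $v_p$, $p\in S\setminus R$, such that:*

1. *$v_p^Tx\ge a$ for all $x\in C_p$;*
2. *$\sum_{p\in S\setminus R}w_p(v_p^Te)^2\le\eta W$ for every unit vector $e$.*

The proof is given in Appendix 1.

The parameters of **PMT** are $a\in(0,\alpha)$, a number of children $r$, a depth $d$, a number $\delta\in(0,1/2]$, and functions $\phi_1,\dots,\phi_r:\mathbb R^r\to[0,\infty)$. For a standard Gaussian $Y$, these functions must satisfy

$$\mathbb E\phi_i(Y)=1,\qquad\mathbb E\phi_i(Y)^2\le M<\infty.$$

Set $\eta=(\delta/(rM))^2$. At the root, every nonempty class has weight 1, and any empty class has weight 0. At a node whose weights $w_p$ have sum $W$, we proceed as follows.

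- **Step 1:** Apply Lemma 3.1 to the classes of positive weight. The **list** of the node consists of $R$ and of the classes of positive weight with $w_p\ge W/\Delta$. If the node has depth $d$, stop.
- **Step 2:** Draw an $r\times l$ matrix $\Gamma$ with independent standard Gaussian entries. In child $i$, give weight $w_p\phi_i(\Gamma v_p)$ to each unlisted class of positive weight, and weight 0 to the others.
- **Step 3:** If some child has total weight above $2W$, reject $\Gamma$ and repeat Step 2.
- **Step 4:** Use the coordinates of $\Gamma x$ as the linear machine of the node, and process the children.

The group of a leaf is the union of the lists on its path, or an arbitrary single class if this union is empty. Keeping a few exceptional items at each node is reminiscent of the pivots in [6].

**Lemma 3.2.** *Let the classes be $(\gamma,\Delta)$-separated and let $n=m/\Delta$.*

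1. *Each draw in Step 2 is rejected with probability at most $\delta$.*
2. *A class with weight at least $2^dn$ at a leaf belongs to the list of that leaf.*
3. *The cost is at most $rd+(d+1)(B+1)\Delta$, and the size is at most $r^d(d+1)(B+1)\Delta$.*

*Proof.* If $W=0$, no draw is rejected. Otherwise, the total weight of child $i$ has mean at most $W$. By (G2), the Cauchy–Schwarz inequality and Lemma 3.1, its variance is at most

$$M\sum_{p,q}w_pw_q|v_p^Tv_q|\le M\sum_qw_q\sqrt{W\cdot\eta W}\le MW^2\sqrt\eta,$$

where the sums run over unlisted classes of positive weight. Chebyshev's inequality and a union bound give a rejection probability of at most $rM\sqrt\eta=\delta$.

The total weight at depth $d$ is at most $2^dm$, so (2) follows from Step 1. Each list has at most $(B+1)\Delta$ classes, which gives (3). □

**Theorem 3.3.** *Fix $\gamma\in(0,1/\sqrt2)$, $\sigma>0$ and $\varepsilon>0$. There is $K=K(\gamma,\sigma,\varepsilon)$ with the following property. For any $m$ classes in the unit ball that are $(\gamma,\Delta)$-separated, with $n=m/\Delta\ge K$, there is a random tree $T$ of cost at most $K\Delta\ln m$ and size at most $\Delta n^\sigma$ such that:*

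1. *If $\sigma\le\alpha^{-2}$, then $\Pr\{p\in T(x)\}\ge n^{-\kappa(\sigma)-\varepsilon}$ for all $p$ and $x\in C_p$.*
2. *If $\sigma=1$, then in addition $T$ is a division.*
3. *If $\sigma>\alpha^{-2}$, then $\Pr\{p\in T(x)\}\ge1-n^{-1/K}$ for all $p$ and $x\in C_p$.*

*Proof.* Fix $x\in C_p$. Consider a node on the path of $x$ at which $p$ has positive weight and is not listed. Put

$$X=\Gamma x/\|x\|,\qquad Y=\Gamma v_p.$$

Before conditioning on acceptance, the pairs $(X_i,Y_i)$ are independent standard bivariate normal, with correlation $c=v_p^Tx/\|x\|\ge a$. The object goes to the child $I=\arg\max_iX_i$.

*The case $\sigma\le\alpha^{-2}$.* Let

$$F(a,\tau)=\frac{(1-a\sqrt\tau)^2}{1-a^2},$$

so that $\kappa(\sigma)=F(\min\{\alpha,\sqrt\sigma\},\sigma)$. Take $\tau=1$ if $\sigma=1$. Otherwise take $\tau$ slightly below $\sigma$. Take $a$ slightly below $\min\{\alpha,\sqrt\sigma\}$. By continuity we can ensure $F(a,\tau)<\kappa(\sigma)+\varepsilon/2$, and we have $a\sqrt\tau<1$.

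Write $\bar\Phi$ for the standard normal upper tail. For large $r$, put $\psi=r^{-1/\tau}$ and define $t,s$ by $\bar\Phi(t)=1/r$ and $\bar\Phi(s)=\psi$. Let

$$E_i=\begin{cases}\{y:y_i\ge s\},&\sigma\ne1,\\ \{y:i\text{ is the first index maximizing }y_i\},&\sigma=1.\end{cases}$$

In both cases $E_i$ has Gaussian measure $\psi$. We take $\phi_i=\psi^{-1}\mathbf 1_{E_i}$.

The $r$ events

$$\{X_i\ge t,\ Y_i\ge s,\ \text{and }X_j<t,\ Y_j<t\text{ for all }j\ne i\}$$

are disjoint. The $i$-th one implies $I=i$ and $Y\in E_i$; note that $s=t$ when $\sigma=1$. By (G1), we may bound $\Pr\{X_i\ge t,Y_i\ge s\}$ from below by taking $c=a$. Writing then $Y_i=aX_i+\sqrt{1-a^2}Z_i$ with $Z_i$ independent of $X_i$, we obtain

$$\Pr\{Y\in E_I\}\ge\theta:=\Big(1-\frac2r\Big)^{r-1}\bar\Phi\Big(\frac{s-at}{\sqrt{1-a^2}}\Big).\tag{2}$$

Choose $\delta=\theta/2$. Conditionally on acceptance and on the previous nodes, the weight of $p$ is multiplied by $1/\psi$ along the path of $x$ with probability at least $\theta/2$.

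Take $d=\lceil\ln n/\ln(1/(2\psi))\rceil$, so that $\psi^{-d}\ge2^dn$. With probability at least $(\theta/2)^d$, class $p$ is either listed before depth $d$ on the path of $x$, or reaches its leaf with weight $\psi^{-d}$. By Lemma 3.2, it is listed on the path in both cases.

As $r\to\infty$, we have $s\sim\sqrt{2\ln(1/\psi)}$ and $t\sim\sqrt\tau\,s$. Since $-\ln\bar\Phi(z)\sim z^2/2$,

$$\frac{\ln(2/\theta)}{\ln(1/(2\psi))}\to F(a,\tau),\qquad\frac{\ln r}{\ln(1/(2\psi))}\to\tau.$$

Fix $r$ so that the first ratio is below $\kappa(\sigma)+\varepsilon/2$ and, if $\sigma\ne1$, the second is below $\sigma$. Now $B$ is a constant and $d=O(\ln n)$. Moreover,

$$\Pr\{p\text{ is listed on the path of }x\}\ge(\theta/2)\,n^{-\kappa(\sigma)-\varepsilon/2}.\tag{3}$$

For $\sigma\ne1$ and large $n$, statement (1) and the cost and size bounds follow from (3) and Lemma 3.2.

*The division.* For $\sigma=1$, the sets $E_i$ are disjoint. So the lists at any one depth are disjoint. Choose $J$ uniformly in $\{0,\dots,d\}$, cut the tree at depth $J$, and use the lists at that depth as groups. This divides the bound (3) by at most $d+1$.

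Delete the branches that have only empty groups, and suppress nodes with one child. Every object that reached a nonempty group still reaches it. Put the classes that belong to no group in a balanced binary tree, and attach it through a new root whose constant scores never select it. If no group was left, use this binary tree alone. The result is a division. It has size $m=\Delta n$ and cost $O(\Delta\ln m)$, and it satisfies (1) for large $n$.

*The case $\sigma>\alpha^{-2}$.* Choose $a<\alpha$ with $a^2\sigma>1$. Put

$$\lambda=a\,\mathbb E\max_{i\le r}X_i,\qquad\phi_i(y)=e^{\lambda y_i-\lambda^2/2},\qquad\delta=\tfrac12.$$

Since $\lambda\sim a\sqrt{2\ln r}$, we can fix $r$ so that $\Lambda=\lambda^2/2-2\lambda-\ln2$ is positive and $(\ln r)/\Lambda<\sigma$. Take $d=\lceil(\ln n)/\Lambda\rceil$. Lemma 3.2 gives the cost and size bounds for large $n$.

The variable $Y_I$ has the law of $c\max_iX_i+\sqrt{1-c^2}Z$, with $Z$ standard normal and independent of $X$. This is a 1-Lipschitz function of $(X,Z)$ with mean at least $\lambda$. By (G3), $\mathbb Ee^{-2(Y_I-\lambda+2)}\le e^{-2}$. After conditioning on acceptance, this expectation is at most $2e^{-2}<e^{-1}$.

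For $0\le j<d$, let $\Xi_j$ be the value of $Y_I$ at depth $j$ on the path of $x$. Set $\Xi_j=\lambda$ once $p$ has been listed. Successive conditioning and Markov's inequality give

$$\Pr\Big\{\sum_j\Xi_j<d(\lambda-2)\Big\}\le e^{-d}\le n^{-1/\Lambda}.$$

Outside this event, either $p$ is listed before depth $d$, or its weight at the leaf satisfies

$$\ln w_p=\lambda\sum_j\Xi_j-\frac{d\lambda^2}2\ge d(\Lambda+\ln2)\ge\ln(2^dn).$$

By Lemma 3.2, $p\in T(x)$ in both cases. □

The proof is constructive. For $\sigma=1$, each class is present in at most one node of each depth. Besides eigenvector computations and Gaussian sampling, the method solves $O(m\log m)$ convex programs. Each of them finds the distance from one class to a subspace.

### 3.2 Soft-margin projected multidecision trees

Real classes overlap. We therefore apply **PMT** to the regions on which a trained SVM is confident, instead of the convex hulls of the data.

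Let $f^{pq}=-f^{qp}$ be affine functions with unit normals. They may come from a one-against-one method, or be the normalized score differences of an all-together machine. Choose margins $\gamma^{pq}>0$, possibly asymmetric. Assume that, for each $p$, we have $\gamma^{pq}+\gamma^{qp}\ge2\gamma$ for all but at most $\Delta-1$ classes $q\ne p$. Then the sets

$$C_p=\{x:\|x\|\le1,\ f^{pq}(x)\ge\gamma^{pq}\text{ for all }q\ne p\}\tag{4}$$

are $(\gamma,\Delta)$-separated.

**Corollary 3.4.** *Let $\sigma\le\alpha^{-2}$, $\xi\in(0,1)$, and $n=m/\Delta\ge K$ as in Theorem 3.3. Draw $L=\lceil n^{\kappa(\sigma)+\varepsilon}\ln(1/\xi)\rceil$ independent trees for the sets (4), and predict by elimination among all the classes that they return. A prediction uses at most $KL\Delta\ln m$ affine evaluations, and each $x\in C_p$ is assigned to $p$ with probability at least $1-\xi$. Hence, for any distribution of labelled objects $(x,y)$, the expected error is at most $\Pr\{x\notin C_y\}+\xi$.*

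*Proof.* All the trees miss $p$ with probability at most $(1-n^{-\kappa(\sigma)-\varepsilon})^L\le\xi$. If $p$ is a candidate, it wins each of its comparisons by (4). □

Table 1 shows three choices for $\Delta=1$ and fixed $\xi$. Its last row uses a single tree, by Theorem 3.3(3).

| $\sigma$ | Evaluations | Total size of the trees |
|---|---|---|
| $2\gamma^2$ | $m^{1-2\gamma^2+o(1)}$ | $m^{1+o(1)}$ |
| $1$ | $m^{(1-\alpha)/(1+\alpha)+o(1)}$ | $m^{2/(1+\alpha)+o(1)}$ |
| $>1/(2\gamma^2)$ | $O(\log m)$ | $m^\sigma$ |

*Table 1. Prediction at objects with margin $\gamma$. The original SVM is stored in addition.*

For $\Delta=m^\chi$ with fixed $\chi<1$, the number of evaluations is $m^{\chi+(1-\chi)\kappa(\sigma)+o(1)}$, which is still sublinear. So each class may have polynomially many rivals with an arbitrarily small positive margin.

## 4 Optimality for many classes

We now show that no other choice of groups or of node weights gives a better exponent. This holds even for data that an all-together machine classifies perfectly.

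**Theorem 4.1.** *Fix $\gamma\in(0,1/\sqrt2)$ and $\sigma>0$. There is $K=K(\gamma,\sigma)$ such that, for every large $m$, there is a finitely supported distribution with $m$ equally likely classes in the unit ball of dimension $O(\log^3m)$ with the following properties.*

1. *One linear machine separates the classes with all geometric margins at least $\gamma$. In particular, their convex hulls are $\gamma$-separated.*
2. *For every integer $1\le c\le m$, every tree of cost at most $c$ and size at most $c(m/c)^\sigma$ has accuracy at most*
$$K(\ln m)^8\,(m/c)^{-\kappa(\sigma)}.$$

The proof is given in Appendix 2. Taking $\sigma=1$, any division with accuracy $1/2$ on these data has cost at least $m/(\ln m)^{O(1)}$.

By a union bound, a forest of trees as in (2) needs $(m/c)^{\kappa(\sigma)}/O(\ln^8m)$ members to return the true class among its candidates with probability $1/2$. Together with the continuity of $\kappa$, this shows that the exponent of the number of trees in Corollary 3.4 is also optimal for $\Delta=m^\chi$, $\chi<1$.

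We can now characterize the trade-off among the three objectives.

**Corollary 4.2.** *Fix $\gamma\in(0,1/\sqrt2)$, $\chi\in[0,1)$ and $\sigma>0$. Consider the trees of cost at most $m^\chi\ln^2m$ and size at most $m^{\chi+(1-\chi)\sigma}$. Let $A_m$ be the infimum of their best accuracy, over all dimensions, all $\gamma$-separated families of $m$ classes in the unit ball, and all distributions on these classes. Then*

$$A_m=m^{-(1-\chi)\kappa(\sigma)+o(1)}.$$

*For $\sigma=1$, the same formula holds when only divisions are allowed. For $\sigma>1/(2\gamma^2)$, we have $A_m\to1$.*

*Proof.* For the lower bounds, apply Theorem 3.3 with $\Delta=m^\chi$ and arbitrarily small $\varepsilon$. Averaging over the distribution shows that some outcome of the random tree has the stated accuracy.

For the upper bound, take $c=\lceil m^\chi\ln^2m\rceil$ and any $\sigma'>\sigma$. For large $m$, we have $c\le m$ and $c(m/c)^{\sigma'}\ge m^{\chi+(1-\chi)\sigma}$. Apply Theorem 4.1 with $\sigma'$, and let $\sigma'$ decrease to $\sigma$. □

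The formula for divisions remains true with singleton groups, as in [18], in two cases. If $\chi=0$, keep one random class of each group and move the others to an unused branch; this loses only a logarithmic factor. If we restrict to data separable by one linear machine, then for any $\chi$ we can replace each group by one more node.

## 5 Conclusion

For classes in the unit ball with a fixed pairwise margin, we have found the exact worst-case exponents relating the cost, size and accuracy of multidecision trees. **PMT** attains them by removing a few principal directions at each node and then splitting with random linear combinations of the attributes. In the worst case, one accurate division saves no polynomial factor over the all-together machine. Several divisions do, and so does one sufficiently large tree with repeated classes.

The results have limits. They give the optimal guarantee, not the optimal tree for a particular data set. The constants in Theorem 3.3 are very large, and we have run no experiments. Theorem 4.1 concerns trees and their candidate lists, not arbitrary prediction algorithms. Reaching the same exponents with practical constants remains open.

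## Appendix 1: Proof of Lemma 3.1

We use an energy argument in the style of [16]. Iterated principal components were used for point data in [1].

For a linear subspace $V$, let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $z_p$ be the point of least norm in $\Pi C_p$, and put

$$\Psi(V)=\sum_{p\in S}w_p\|z_p\|^2\in[0,W].$$

Start with $V=\{0\}$. Suppose that some unit vector $e$ satisfies

$$\sum_{p\in S}w_p(z_p^Te)^2>a^2\eta W.\tag{5}$$

All $z_p$ lie in $V^\perp$, so we may take $e\in V^\perp$. Replace $V$ by $V+\mathbb Re$. The new projection of $C_p$ contains $z_p-(z_p^Te)e$, so $\Psi$ decreases by more than $a^2\eta W$. The process therefore stops at a subspace of dimension at most $D=1/(a^2\eta)$, for which (5) fails for every $e$.

Let $R=\{p:\|z_p\|<a\}$, and put $v_p=z_p/\|z_p\|$ for $p\notin R$. By convexity and the minimality of $z_p$, every $x\in C_p$ satisfies

$$z_p^Tx=z_p^T\Pi x\ge\|z_p\|^2.$$

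This gives statement (1). Statement (2) follows from the failure of (5) and from $\|z_p\|\ge a$.

It remains to bound $|R|$. Put $\zeta=\sqrt{\alpha^2-a^2}$. By the usual volume bound, the unit ball of $V$ can be partitioned into at most $(1+4/\zeta)^D$ cells of diameter at most $\zeta$. For each $p\in R$, choose $x_p\in C_p$ with $\Pi x_p=z_p$.

Suppose that $k$ of these points have their $V$-components in the same cell. At least $k(k-\Delta)$ ordered pairs among them satisfy $\|x_p-x_q\|\ge2\gamma$. For each such pair,

$$\|z_p-z_q\|^2\ge4\gamma^2-\zeta^2=\alpha^2+a^2.$$

Summing over these $k$ classes,

$$k(k-\Delta)(\alpha^2+a^2)\le\sum_{p,q}\|z_p-z_q\|^2\le2k\sum_p\|z_p\|^2\le2k^2a^2.$$

Hence $k\zeta^2\le\Delta(\alpha^2+a^2)\le2\Delta$. The lemma holds with $B=2\zeta^{-2}(1+4/\zeta)^D$. □

## Appendix 2: Proof of Theorem 4.1

Implied constants depend only on $\gamma$ and $\sigma$. Given $c$, we write $n=m/c$.

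**Step 1: The classes.** Put

$$\delta=1/\ln m,\qquad\beta=\alpha+4\delta,\qquad l=\lceil8\ln^3m\rceil.$$

For large $m$ we have $\beta<1$. Let $\Omega=\{\pm l^{-1/2}\}^l$, with uniform measure $\mu$. Draw $u_1,\dots,u_m$ independently from $\mu$. Let $Q_p$ be the law obtained by changing the sign of each coordinate of $u_p$ independently with probability $(1-\beta)/2$.

By Hoeffding's inequality, a sum of $l$ independent terms in $[-1/l,1/l]$ differs from its mean by more than $\delta$ with probability at most $2e^{-l\delta^2/2}\le2m^{-4}$. So, with probability at least $1-m^{-2}$,

$$|u_p^Tu_q|\le\delta\quad\text{for all }p\ne q.\tag{6}$$

Assume (6). By the same inequality, with $Q_p$-probability at least $1/2$ we have $|x^Tu_q-\beta u_p^Tu_q|\le\delta$ for all $q\in G$. Such an $x$ satisfies, for $q\ne p$,

$$x^T(u_p-u_q)\ge\beta-3\delta=\alpha+\delta\ge\gamma\sqrt{2+2\delta}\ge\gamma\|u_p-u_q\|.$$

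Let class $p$ have the law $Q_p$ conditioned on these margin inequalities. The scores $u_p^Tx$ then give statement (1). The accuracy of any tree is at most

$$\frac2m\sum_pQ_p\{x:p\in T(x)\}.\tag{7}$$

For $\sigma\ge\alpha^{-2}$, statement (2) is trivial. For $\sigma\le\alpha^2$, the tree contains at most $cn^\sigma$ classes, so its accuracy is at most $n^{\sigma-1}$. From now on, $\alpha^2<\sigma<\alpha^{-2}$.

**Step 2: A small family of regions.** A *bundle* is the set of all leaves below some of the children of one node. The *region* of a set of leaves is the set of points of $\Omega$ that reach it. Put $H=\lceil(1+\sigma)\log_{3/2}m\rceil$. Let $\mathcal A_c$ consist of all intersections of at most $H$ bundle regions or their complements, taken from any trees of cost at most $c$. This family does not depend on the $u_p$.

A bundle region is described by the affine functions on one path, of which there are at most $c$. Two bits per function record where each node ends and which children are selected. The functions matter only through the signs of $f_i(x)-f_j(x)$, $x\in\Omega$. These are at most $c^22^l$ linear forms in $c(l+1)$ coefficients.

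Recall that $N$ linear forms in $D$ variables have at most $\sum_{i\le D}2^i\binom Ni\le(2N+1)^D$ sign vectors in $\{-,0,+\}^N$. Since $c\le m\le2^l$, there are $2^{O(cl^2)}$ bundle regions, and $|\mathcal A_c|\le2^{O(cl^2H)}$. So we can choose a constant $K_1$ such that

$$|\mathcal A_c|\le2^{k_c-c-2},\qquad k_c=c\lceil K_1\ln^7m\rceil.\tag{8}$$

**Step 3: Each region has few heavy classes.** Put

$$b=\alpha\sqrt\sigma,\qquad h=\frac{1-b}{b-\alpha^2}>0,\qquad\nu=\frac{\beta^2h}{1+\beta^2h}.$$

Let $N_\beta f(u)$ be the mean of $f$ after applying the sign changes of Step 1 to $u$. Bonami's hypercontractive inequality [20, Chapters 9–10] states that $\|N_\beta f\|_{1+h}\le\|f\|_{1+\beta^2h}$, with norms taken under $\mu$. For the indicator of a fixed $A\subseteq\Omega$, it gives

$$\mathbb E_{u_p}\big[Q_p(A)^{1+h}\big]\le\mu(A)^{(1+h)(1-\nu)}.$$

For a given $c$, call class $p$ *heavy* for $A$ if

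$$Q_p(A)>\omega(A):=(6n)^{1/(1+h)}\mu(A)^{1-\nu},$$

and *light* otherwise. By Markov's inequality, each class is heavy with probability at most $c/(6m)$, independently of the others. So $A$ has at least $k_c$ heavy classes with probability at most

$$\binom m{k_c}\Big(\frac c{6m}\Big)^{k_c}\le\Big(\frac e6\Big)^{k_c}\le2^{-k_c}.$$

By (8), a union bound over all $c$ and all $A\in\mathcal A_c$ gives probability at most $1/4$. We can therefore fix $u_1,\dots,u_m$ so that (6) holds and, for every $c\le m$, each $A\in\mathcal A_c$ has fewer than $k_c$ heavy classes. Every class is light for $\Omega$.

**Step 4: Balancing the tree.** Take any tree of cost at most $c$ and size at most $cn^\sigma$. We rebalance it by the classical separator argument [24]. The *load* of a set of leaves is the sum of their group sizes. Each leaf has load at most $c$.

A set of leaves with load $s>3c$ can be split by a bundle into two parts with loads in $[s/3,2s/3]$. To see this, take the deepest node whose subtree carries more than $2s/3$ of this load. It is not a leaf. If one of its children carries at least $s/3$, select that child. Otherwise, select children one at a time until their load first reaches $s/3$.

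Start from the set of all leaves and split until every part has load at most $3c$. We obtain a binary hierarchy of *pieces* with depth at most $H$, so all their regions belong to $\mathcal A_c$. Unless there is only one piece, every final piece has load above $c$. Hence there are at most $2n^\sigma$ pieces. The regions at one depth are disjoint, so their measures sum to at most $H+1$ over the whole hierarchy. Hölder's inequality gives

$$\sum_{\text{pieces}}\mu(A)^{1-\nu}\le(2n^\sigma)^\nu(H+1)^{1-\nu}\le2(H+1)n^{\sigma\nu},\tag{9}$$

where $A$ denotes the region of the piece.

**Step 5: Charging the correct predictions.** Suppose that $p\in T(x)$. Consider the chain of pieces containing the leaf of $x$. Charge $(x,p)$ to the last piece of this chain for whose region $p$ is light. Such a piece exists, because the first region is $\Omega$.

A final piece is charged by at most $3c$ classes, since they must occur in its groups. Any other piece is charged by at most $2k_c$ classes, since they must be heavy for one of its two parts. The objects that class $p$ charges to a piece with region $A$ have $Q_p$-mass at most $\omega(A)$. By (7) and (9), the accuracy is at most

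$$\frac{6k_c}m\sum_{\text{pieces}}\omega(A)=O(\ln^8m)\;n^{-h/(1+h)+\sigma\nu}.\tag{10}$$

Since $\beta=\alpha+O(1/\ln m)$ and $n\le m$, replacing $\beta$ by $\alpha$ in $\nu$ changes (10) by a constant factor. Finally, $1+\alpha^2h=b(1+h)$ and $h/(1+h)=(1-b)/(1-\alpha^2)$. Therefore

$$\frac h{1+h}-\frac{\sigma\alpha^2h}{1+\alpha^2h}=(1-b)\frac h{1+h}=\frac{(1-b)^2}{1-\alpha^2}=\kappa(\sigma).$$

This proves statement (2). □

## References

[1] A. Abdullah, A. Andoni, R. Kannan and R. Krauthgamer. Spectral approaches to nearest neighbor search. In *FOCS*, 2014.

[2] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. In *NIPS*, 2015.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. In *SODA*, 2017.

[4] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

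[5] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *SoCG*, 2016.

[6] A. Andoni, I. Razenshteyn and N. Shekel Nosatzki. LSH Forest: practical algorithms made theoretical. In *SODA*, 2017.

[7] S. Bengio, J. Weston and D. Grangier. Label embedding trees for large multi-class tasks. In *NIPS*, 2010.

[8] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[10] A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. In *NIPS*, 2015.

[11] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In *SODA*, 2017.

[12] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

[13] A. Daniely, S. Sabato and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. In *NIPS*, 2012. arXiv:1205.6432.

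[14] H. Daumé III, N. Karampatziakis, J. Langford and P. Mineiro. Logarithmic time one-against-some. In *ICML*, 2017.

[15] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 56(8), 2010.

[16] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[17] T. Gao and D. Koller. Discriminative learning of relaxed hierarchy for large-scale visual recognition. In *ICCV*, 2011.

[18] B. Martín-Barragán, F. J. Prieto and L. Liu. A projection method for multiobjective multiclass SVM. Working Paper 14-11, Universidad Carlos III de Madrid, 2014.

[19] R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21(4):930–935, 2007.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

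[21] J. C. Platt, N. Cristianini and J. Shawe-Taylor. Large margin DAGs for multiclass classification. In *NIPS*, 1999.

[22] A. Shrivastava and P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In *NIPS*, 2014.

[23] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41(2):463–501, 1962.

[24] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Fourth Hawaii International Conference on System Sciences*, 1971.

[25] R. Tibshirani and T. Hastie. Margin trees for high-dimensional classification. *Journal of Machine Learning Research*, 8:637–652, 2007.

[26] J.-B. Yang and I. W. Tsang. Hierarchical maximum margin learning for multi-class classification. arXiv:1202.3770, 2012.
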